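# A Short Proof of the Half Approximation for Assortment Planning with Marginal Distributions

Claude

*Autonomous unpublished manuscript*

Sun, Ahipasaoglu and Li proved that, for unconstrained assortment planning under the marginal distribution model (MDM), the best strictly profit-nested assortment earns at least half of the optimal profit. Their proof solves a continuous relaxation, uses the structure of its optimal solution, and rounds that solution in two directions. We prove the same theorem, with no added assumption, by comparing an arbitrary assortment with a single threshold set. The comparison takes a few lines and uses one monotonicity property, which we derive directly from the model. It also gives a sharper estimate: if the best profit-nested assortment earns $R$ and the largest unit profit is $p_1$, then no assortment earns more than $2R-R^2/p_1$. This estimate is asymptotically tight, already for three products with exponential marginals.

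*Key words*: assortment optimization, marginal distribution model, profit-nested assortments, approximation ratio

## 1. Introduction

A firm choosing which products to offer has a natural shortcut: fix a threshold, offer every product whose unit profit reaches it, and keep the best threshold. Such assortments are called *strictly profit-nested*, or revenue-ordered. Under a general choice model they can lose almost all of the available profit. The central approximation result of Sun et al. (2020, Theorem 5) is that they lose at most half under MDM, a family that includes the multinomial logit (MNL) model and several multi-purchase models.

We revisit that theorem through two questions. Throughout, unit profits are positive, every subset of products may be offered, and MDM is understood as in Assumption 1 below, which includes the setting of Sun et al.

1. **Simplicity.** Does the guarantee need relaxation and rounding?

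   *It does not (Theorem 1). Let $R$ be the best profit-nested profit, and take any assortment with purchase probability $m>0$. Its products with unit profit at most $R/m$ contribute at most $R$. Its other products also contribute at most $R$, because each sells at least as well in the profit-nested assortment of all products with unit profit above $R/m$.*

2. **Sharpness.** Is anything lost in the shorter argument?

   *No. Keeping one discarded term improves the upper bound $2R$ to $2R-R^2/p_1$, where $p_1$ is the largest unit profit (Corollary 1). This is asymptotically tight at every value of $R/p_1$ in $(0,1)$ (Proposition 1).*

Section 2 recalls the model and earlier work. Section 3 contains the complete proof of the half approximation, and Section 4 concludes. The two supplementary results are proved in the appendix.

## 2. Literature Review

### 2.1. Marginal Distribution Models

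Let $\mathcal Q=\{1,\dots,Q\}$ be the set of products and let $0$ be the outside option. Alternative $j$ has a deterministic utility $v_j$, with $v_0=0$, and a noise term with c.d.f. $F_j$ and quantile function $F_j^{-1}$. We write $x_{j,S}$ for the probability that $j\in S\cup\{0\}$ is chosen when $S\subseteq\mathcal Q$ is offered.

MDM is due to Natarajan et al. (2009) and was developed further by Mishra et al. (2014). Its choice probabilities are commonly specified in two ways. The first is as the solution of

$$
\max\Big\{\sum_{j\in S\cup\{0\}}h_j(x_j):\ \sum_{j\in S\cup\{0\}}x_j=1,\ x\ge 0\Big\},
\qquad h_j(x)=v_jx+\int_{1-x}^1F_j^{-1}(u)\,du. \tag{P1}
$$

The second is through the outside share:

$$
x_{j,S}=g_j(x_{0,S})\quad(j\in S),\qquad x_{0,S}+\sum_{j\in S}g_j(x_{0,S})=1, \tag{P2}
$$

where $g_j(t)=1-F_j\big(F_0^{-1}(1-t)-v_j\big)$. Sun et al. obtain (P2) from the optimality conditions of (P1), and then formulate their assortment problem and prove their theorem in terms of (P2). We treat each description directly, so their equivalence is not needed.

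The property of MDM that we use (Lemma 1) is known. It is contained in Proposition 1 of Sun et al. and in the necessity part of Theorem 1 of Ruan et al. (2022), which characterizes MDM by a ranking of assortments. It is also closely related to the acyclicity condition of Fudenberg et al. (2015). We include a proof by a standard exchange argument.

### 2.2. Product Assortment Problems

Profit-nested assortments are optimal under MNL (Talluri and van Ryzin 2004). Berbeglia and Joret (2020) give tight guarantees for all regular choice models, but these are not bounded below by a positive constant. Like them, we bound the profit of a threshold set from below by its threshold times its purchase probability. For the multiple-discrete-choice model, a special case of MDM, Zhang et al. (2021) obtain a half approximation by searching a larger family of assortments.

Splitting a benchmark at a threshold is a classical device in prophet inequalities (Samuel-Cahn 1984). Gallego and Berbeglia (2021) apply prophet inequalities to assortments when the utility gaps to the outside option are independent, and give further conditions that cover MNL. El Housni and Hennebelle (2026) use a threshold policy for MNL with random product availability. Our proof borrows the idea of splitting at a threshold but invokes none of these results.

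The only earlier proof for general MDM that we know of is that of Sun et al. (2020, Appendix B.10). Our estimate for the high-profit products is the analogue of their inequality (7). What changes is the choice of threshold, which makes the remaining estimate immediate and removes the steps shown in Table 1.

| Step | Sun et al. | This paper |
|---|---|---|
| Starting point | An optimum of a continuous relaxation | Any assortment |
| Structure required of it | Nested, with one equally fractional profit level | None |
| Assortments constructed | Two, by rounding down and up | One |
| High-profit part | Monotonicity in the outside share | The same |
| Remaining part | A second use of monotonicity, with the balance equations | At most $(R/m)\cdot m$ |

**Table 1** The two proofs of the half approximation.

## 3. Product Assortment under MDM

Let the unit profits be $p_1\ge\dots\ge p_Q>0$. The profit and the purchase probability of an assortment $S$ are

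$$
\Pi(S)=\sum_{j\in S}p_jx_{j,S},\qquad m(S)=\sum_{j\in S}x_{j,S}=1-x_{0,S}.
$$

An assortment is *strictly profit-nested* if it equals $\{j\in\mathcal Q:p_j\ge\hat p\}$ for some $\hat p>0$. In particular, products with equal unit profits are never separated. Since $\mathcal Q$ is finite, every set $\{j\in\mathcal Q:p_j>\tau\}$ is of this form, including the empty set. Let $R$ be the largest profit of a strictly profit-nested assortment, and let $\Pi^*=\max_{S\subseteq\mathcal Q}\Pi(S)$.

Our only assumption serves to make the choice probabilities well defined.

**Assumption 1** *One of the following holds.*

*(a) The marginal c.d.f.s are continuous with finite means, and the choice probabilities solve (P1).*

*(b) System (P2) has a solution for every $S$, and the choice probabilities are given by it.*

In case (a), each $F_j^{-1}$ is integrable and strictly increasing on $(0,1)$. Hence $h_j$ is continuous and strictly concave, and (P1) has a unique solution. In case (b), each $g_j$ is nondecreasing, so the solution of (P2) is unique.

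Case (b) includes the setting of Sun et al., who work with invertible c.d.f.s, continuous inverses, and an outside noise term that is unbounded above. There $t+\sum_{j\in S}g_j(t)$ is continuous, tends to $0$ as $t\downarrow0$, and is at least $1$ at $t=1$. It therefore takes the value $1$.

**Lemma 1** *Under Assumption 1, if $m(T)<m(S)$, then $x_{j,T}\ge x_{j,S}$ for every $j\in S\cap T$.*

**Proof.** The hypothesis says that $x_{0,T}>x_{0,S}$. In case (b), the claim follows because $g_j$ is nondecreasing.

In case (a), suppose that $x_{j,T}<x_{j,S}$, and take $\delta>0$ smaller than both gaps. Move probability $\delta$ from $0$ to $j$ in the solution for $T$, and from $j$ to $0$ in the solution for $S$. Both vectors remain feasible. The two arguments of $h_0$ keep their sum and move strictly closer together, as do the two arguments of $h_j$. By strict concavity the sum of the two objective values increases, which contradicts optimality. ■

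### 3.1. The Half Approximation from a Single Threshold

**Theorem 1 (Sun et al. 2020, Theorem 5)** *Under Assumption 1, the best strictly profit-nested assortment earns at least half of the optimal profit: $\Pi^*\le 2R$.*

**Proof.** Take any assortment $S$ with $m:=m(S)>0$; all other assortments earn zero. Let

$$
T=\{j\in\mathcal Q:\ p_j>R/m\}.
$$

This set is strictly profit-nested, so $\Pi(T)\le R$. It follows that $m(T)<m$, since otherwise $\Pi(T)>(R/m)\,m=R$. By Lemma 1,

$$
\Pi(S)=\sum_{j\in S\cap T}p_jx_{j,S}+\sum_{j\in S\setminus T}p_jx_{j,S}
\ \le\ \Pi(T)+\frac Rm\cdot m\ \le\ 2R. \tag{1}
$$

■

The following two remarks concern the reach of the argument and are not needed for the theorem.

**Remark 1.** The proof of Sun et al. also bounds their continuous relaxation by $2R$, and so does (1). In case (b), a relaxed solution is a pair $(t,y)$ with $y\in[0,1]^Q$ and $t+\sum_jy_jg_j(t)=1$. Its value is $\sum_jp_jy_jg_j(t)$. If $t<1$, put $m=1-t$ and define $T$ as above. Then $x_{0,T}>t$, so $y_jg_j(t)\le x_{j,T}$ for $j\in T$. Thus (1) holds with $S=\mathcal Q$ and $y_jg_j(t)$ in place of $x_{j,S}$.

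**Remark 2.** If the marginals have finite means but may have atoms, the $h_j$ are still concave, but (P1) can have several solutions. Lemma 1 and Theorem 1 remain true if the solution of least Euclidean norm is always selected. Indeed, the exchange cannot lower the sum of the two objective values, so both new vectors are optimal. It strictly lowers the sum of their squared norms, which is a contradiction.

### 3.2. A Sharper Bound and Its Tightness

In (1) we allowed the products in $S\setminus T$ the entire purchase probability $m$. Subtracting the share taken by $S\cap T$ improves the estimate.

**Corollary 1** *Under Assumption 1, $\Pi^*\le 2R-R^2/p_1$.*

Appendix A.1 gives the calculation. The ratio $R/\Pi^*$ can therefore approach $1/2$ only when $R$ is negligible compared with the largest unit profit. The next result shows that this dependence on $R/p_1$ is the right one.

**Proposition 1** *For every $r\in(0,1)$, there is a sequence of three-product MDM instances with exponential marginals and $p_1=1$ along which $R\to r$ and $\Pi^*\to2r-r^2$. In particular, the constant $1/2$ in Theorem 1 cannot be increased.*

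The tightness of $1/2$ is due to Sun et al. (2020, Proposition 3). The construction in Appendix A.2 adapts their example by separating its one small parameter into two.

## 4. Conclusion

The half approximation under MDM rests on one fact: of two assortments, the one that sells less in total sells at least as much of every product they share. Applied to the threshold $R/m$, this fact gives the theorem in a single comparison, and the same comparison gives the asymptotically tight bound $2R-R^2/p_1$. The argument needs the threshold set to be feasible, so it does not by itself extend to constrained assortment problems.

# Appendix

## A. Proofs of the Supplementary Results

### A.1. Proof of Corollary 1

Since $0\le R\le p_1$, the claimed bound is nonnegative. It therefore suffices to consider $S$ with $m=m(S)>0$. Take $T$ as in the proof of Theorem 1 and put $H=\sum_{j\in S\cap T}p_jx_{j,S}$. That proof shows $H\le R$.

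Under $S$, the products in $S\cap T$ have total choice probability at least $H/p_1$. Hence

$$
\Pi(S)\le H+\frac Rm\Big(m-\frac H{p_1}\Big)
\le R+H\Big(1-\frac R{p_1}\Big)
\le 2R-\frac{R^2}{p_1}.
$$

The second inequality uses $m\le1$, and the third uses $H\le R\le p_1$. ■

### A.2. Proof of Proposition 1

Fix $\delta\in(0,1)$ and let $b=\log(1-\delta)/\log\delta>0$, so that $\delta^b=1-\delta$. Set

$$
(p_1,p_2,p_3)=(1,r,r),\qquad (w_1,w_2,w_3)=(r,\,1/\delta,\,1-r),\qquad v_j=\log w_j.
$$

Let the noise be exponential with mean $1$ for each product and mean $b$ for the outside option. Then $g_j(t)=\min\{1,w_jt^b\}$, and (P2) has a solution with $x_{0,S}>0$ for every $S$. Each product probability is therefore below $1$, so $x_{j,S}=w_jx_{0,S}^{\,b}$.

The only nonempty strictly profit-nested assortments are $\{1\}$ and $\{1,2,3\}$.

- For $S=\{1\}$, the outside share exceeds $\delta$, because $\delta+r\delta^b<1$. Hence $r(1-\delta)\le\Pi(S)\le r$.
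- For $S=\{1,2,3\}$, we have $x_{1,S}=r\delta\,x_{2,S}\le\delta$. Hence $\Pi(S)\le\delta+r$.

Thus $R\to r$ as $\delta\to0$.

For $S=\{1,3\}$, the outside share solves $t+t^b=1$ and so equals $\delta$. Consequently,

$$
\Pi^*\ge\Pi(\{1,3\})=(1-\delta)\big(r+r(1-r)\big)=(1-\delta)(2r-r^2).
$$

Together with Corollary 1, this gives $\Pi^*\to2r-r^2$. The limiting value of $R/\Pi^*$ is $1/(2-r)$, which tends to $1/2$ as $r\to0$. ■
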